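# Tight Error Bounds for Releasing Worker Marginals under Employer-Employee Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Haney et al. (SIGMOD 2017) defined strong and weak $(\alpha,\epsilon)$-ER-EE privacy for linked employer-employee data and gave algorithms for single counts. For a marginal over $d$ worker types, their Smooth Gamma algorithm needs $\epsilon>5d\ln(1+\alpha)$, guarantees only weak privacy, and loses a factor $d$ in every cell. They asked whether the large error on such marginals is inherent.

We show that the answer depends on an explicit measure $\Phi$ of how establishments spread their workers over types. Let $\alpha\le1$. For $\epsilon\ge C\alpha$, with $C$ an absolute constant, we give a weakly private, biased algorithm with total expected $L_1$ error $O((\alpha\Phi+d)/\epsilon)$. It needs no prior bound on the data and improves the earlier bound by up to a factor $d$. If also $\epsilon\le1$, its error is minimax optimal up to a constant over tables that resemble any given list of workforces, once the number of establishments is large enough. Under strong privacy, for $\epsilon\ge5\ln(1+\alpha)$, we release the whole marginal without bias and with error $O(d\alpha N/\epsilon)$, where $N$ is the maximum of $1/\alpha$ and the largest establishment size. For $\epsilon\le1$, no unbiased algorithm improves on this by more than a constant factor on any table.

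**Keywords:** ER-EE privacy, establishment data, marginal queries, lower bounds

## 1. INTRODUCTION

In this paper we study the error needed to publish employment counts by worker characteristics, such as age, sex and education, while protecting workers and their employers. Haney, Machanavajjhala, Abowd, Graham, Kutzbach and Vilhuber [13] formalized this protection as ER-EE privacy. It hides the presence of a worker and the growth of an establishment by a factor $1+\alpha$. The strong variant hides arbitrary growth of that size, and the weak variant hides growth that is proportionally bounded within every worker type.

Their main guarantee without a failure probability is for one count [13, Lemmas 8.7 and 8.8]. If no establishment contributes more than $\mu$ to the count, Smooth Gamma releases it with expected error $O((\alpha\mu+1)/\epsilon)$. A marginal over $d$ worker types is released by spending $\epsilon/d$ on each cell. If $\mu_j$ is the largest contribution to cell $j$, the total error is

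$$O\Big(\frac d\epsilon\Big(\alpha\sum_j\mu_j+d\Big)\Big),\tag{1}$$

and the algorithm is undefined unless $\epsilon>5d\ln(1+\alpha)$. Better noise distributions for smooth sensitivity [6, 14] improve the constants, but they keep both losses in $d$ when applied cell by cell. Haney et al. observed large errors on these marginals and left their cause open [13, Sec. 1, (vi)]. We address two questions:

- Can a whole marginal be released under a budget condition that does not involve $d$?
- Which part of (1) is necessary?

The obstacle is that the right noise scale differs from cell to cell, and the $d$ scales are themselves confidential. One establishment can move all of them at once, so estimating them separately brings back the condition $\epsilon\gtrsim d\alpha$.

We assume $\alpha\le1$ throughout and prove the following.

(i) We define the *spread* $\Phi(x)$ of a table $x$ (Sec. 3). It is at most $s\sum_j\mu_j$ if every establishment has at most $s$ types with more than $1/(2\alpha)$ workers.

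(ii) Our main result is a weakly private algorithm with error $O((\alpha\Phi(x)+d)/\epsilon)$ for $\epsilon\ge C\alpha$ (Sec. 4). The constants depend on neither $d$ nor the number or sizes of the establishments. The algorithm is biased. It learns all $d$ scales together, by letting each establishment raise a few randomly chosen ones.

(iii) We give two strongly private algorithms with error $O(d\alpha N/\epsilon)$, a bound never larger in order than (1) (Sec. 5). One works for every $\epsilon>0$. The other is unbiased and needs $\epsilon\ge5\ln(1+\alpha)$, which is what Smooth Gamma needs for one cell.

(iv) For $\epsilon\le1$ we prove matching lower bounds (Sec. 6). The one for (ii) applies even to algorithms that know the possible workforces approximately. It matches if there are sufficiently many establishments, or if $\epsilon\ge d\alpha$.

| Algorithm | Privacy | Condition | Total $L_1$ error, up to constants | Unbiased |
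|---|---|---|---|---|
| Smooth Gamma [13] | weak | $\epsilon>5d\ln(1+\alpha)$ | $(d\alpha\sum_j\mu_j+d^2)/\epsilon$ | yes |
| Algorithm 2 | weak | $\epsilon\ge C\alpha$ | $(\alpha\Phi+d)/\epsilon$ | no |
| Algorithm 3 | strong | none | $d\alpha N/\epsilon$ | no |
| Algorithm 4 | strong | $\epsilon\ge5\ln(1+\alpha)$ | $d\alpha N/\epsilon$ | yes |

Table 1: Guarantees for a marginal over $d$ worker types, for $\alpha\le1$.

Appendix A discusses related work, and Appendix B contains the proofs.

## 2. PRELIMINARIES

**Tables and queries.** There are $m$ publicly known establishments and $d$ worker types. A table is a matrix $x\in\mathbb Z_{\ge0}^{m\times d}$ whose row $x_i$ counts the workers of establishment $i$ by type. The query is $q(x)=\sum_ix_i$. We write $|\cdot|$ for the entrywise $L_1$ norm and compare vectors and tables entrywise. The error of an algorithm $\mathcal M$ on $x$ is $\mathbb E|\mathcal M(x)-q(x)|$. Put

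$$\gamma=1/\alpha,\qquad \mu_j=\max_ix_{ij},\qquad N(x)=\max\{\gamma,\max_i|x_i|\}.$$

All constants hidden in $O(\cdot)$ are absolute.

**Privacy.** Two laws are *$\epsilon$-close* if each is at most $e^\epsilon$ times the other on every event. For $S\subseteq[d]$, let $x_i(S)=\sum_{j\in S}x_{ij}$.

DEFINITION 2.1 (ER-EE PRIVACY [13]). *Suppose $x\le x'$ differ only in row $i$. They are weak neighbors if*

$$x'_i(S)\le\max\{(1+\alpha)x_i(S),\;x_i(S)+1\}\tag{2}$$

*for every $S\subseteq[d]$, and strong neighbors if (2) holds for $S=[d]$. An algorithm is weakly (strongly) $(\alpha,\epsilon)$-private if its output laws on weak (strong) neighbors are $\epsilon$-close.*

These are Definitions 7.1–7.4 of [13] in histogram form, with a property of a worker read as a function of the worker's attributes. Strong privacy implies weak privacy.

We use adaptive sequential composition and the Laplace mechanism [7]. If a function $F$ satisfies $\sum_j|F_j(x)-F_j(x')|/b_j\le\epsilon$ on all neighbors, then adding independent $Lap(b_j)$ noise to each $F_j$ is $(\alpha,\epsilon)$-private.

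A marginal may also involve public establishment attributes, such as place or industry. We then run the algorithm on each group of establishments separately. This costs no extra budget, since neighbors differ within one group.

## 3. THE SPREAD OF A TABLE

Call an entry $x_{ij}$ *large* if $x_{ij}>\gamma/2$. Let $\bar x$ be the table $x$ with all other entries set to zero. Between weak neighbors, entries below $\gamma$ change one at a time, whereas larger entries of a row can all change together.

DEFINITION 3.1 (SPREAD). *The spread of $x$ is*

$$\Phi(x)=\inf\Big\{|w|\;:\;w\in\mathbb R_{>0}^d,\ \ \sum_j\bar x_{ij}/w_j\le1\text{ for every }i\Big\}.$$

LEMMA 3.1. *If every row has at most $s$ large entries, then*

$$\Phi(x)=\max_{v\in\mathrm{conv}\{\bar x_1,\dots,\bar x_m\}}\Big(\sum_j\sqrt{v_j}\Big)^2\le\min\Big\{dN(x),\ s\sum_j\mu_j\Big\}.$$

If each establishment has $\mu>\gamma$ workers of every type, then $\Phi=d\sum_j\mu_j$, as in (1). If each has workers of one type only, then $\Phi\le\sum_j\mu_j$.

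The spread can also beat both natural calibrations at once. Suppose each establishment has $N>\gamma$ workers of a single type, and $\sqrt d$ types occur. Then $\Phi=\sqrt d\,N$. A common scale for all cells gives $|w|=dN$. The best division of the budget among cells treated separately gives $(\sum_j\sqrt{\mu_j})^2=dN$ as well.

## 4. AN ALGORITHM FOR WEAK PRIVACY

THEOREM 4.1. *There is an absolute constant $C$ such that, for $\alpha\le1$, $\epsilon\ge C\alpha$ and all $m$ and $d$, Algorithm 2 below is weakly $(\alpha,\epsilon)$-private. Its error on every table $x$ is*

$$O\Big(\min_{x^*\le x}\Big\{|x-x^*|+\frac{\alpha\Phi(x^*)+d}{\epsilon}\Big\}\Big),$$

*where the minimum is over tables. In particular, the error is $O((\alpha\Phi(x)+d)/\epsilon)$.*

### 4.1 Soft Clipping

Fix a vector $y\in\mathbb R_{\ge0}^d$ and scales $w\in[\gamma,\infty)^d$. For $\theta\ge0$ and $u\ge1$, let

$$\Lambda(\theta)=\sum_j\frac{y_j}{w_j+\theta},\qquad\theta_u=\min\{\theta\ge0:\Lambda(\theta)\le u\}.$$

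Let $U$ be a random variable with $\Pr[U>u]=u^{-2}$ for $u\ge1$. Define the following deterministic functions of $(y,w)$:

$$h_j=\mathbb E\frac{w_j}{w_j+\theta_U},\qquad T_j=\frac{w_j}{h_j},\qquad p_j=\frac{y_j}{T_j},\qquad\delta_j=y_j(1-h_j),\qquad\ell=\sum_j\delta_j.$$

Clipping keeps $y_jh_j$ in cell $j$ and loses $\delta_j$. If $\Lambda(0)\le1$, nothing is lost.

We clip only the *excess* $y_{ij}=(x_{ij}-\gamma/2)_+$ of each entry. Call a pair $(y,y')$ a *step* if $y\le y'\le(1+2\alpha)y+e_{j_0}$ for some standard basis vector $e_{j_0}$. Primed quantities refer to $y'$.

LEMMA 4.2. *If $x\le x'$ are weak neighbors differing in row $i$, then $(y_i,y'_i)$ is a step, and $\sum_j|\min(x'_{ij},\gamma/2)-\min(x_{ij},\gamma/2)|\le1$.*

LEMMA 4.3. *Soft clipping has the following properties.*

*(a) $\sum_jp_j\le2$, and each $\delta_j$ is nonincreasing in $w$.*

*(b) For a step, $T_j\le T'_j\le(1+3\alpha)^2T_j$ for all $j$, and $\sum_j|p'_j-p_j|\le13\alpha$.*

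*(c) If $0\le y^*\le y$ and $A\in\mathbb R^d_{>0}$ satisfy $\sum_jy^*_j/A_j\le1/8$, then*

$$\sum_{j:\,T_j>A_j}\delta_j\le\ell/8+|y-y^*|.$$

By (c), when scales $A$ comfortably accommodate $y$, most of the loss lies in cells that can be raised to $T_j$ without passing $A_j$. This lets an establishment raise useful scales without knowing $A$.

### 4.2 Choosing the Scales

Let $V\ge0$ satisfy $\Pr[V>v]=(1+v)^{-2}$. Then $\mathbb EV=1$ and $\mathbb E\min(V,1)=1/2$.

A *proposal* from $y$ at scales $w$ equals $T_jVe_j$ with probability $p_j(1-h_j)/2$ for each $j$, and is zero otherwise. Its mean is $\delta/2$. Write $Q_y$ for its law.

Proposals are hidden among dummies of two kinds. A *light dummy* in cell $j$ is $w_jVe_j$. A *heavy dummy* in cell $j$ is $\xi e_j$, where $\Pr[\xi>s]=\gamma/(\gamma+s)$. Every draw of $V$ or $\xi$ is fresh.

LEMMA 4.4. *There is an absolute constant $C_1\ge1$ such that, for every $w$ and every step $(y,y')$,*

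$$Q_{y'}\le(1+C_1\alpha)Q_y+C_1\alpha\nu\quad\text{and}\quad Q_y\le(1+C_1\alpha)Q_{y'}+C_1\alpha\nu,$$

*where $\nu$ is some mixture of the point mass at zero and laws of single dummies.*

Heavy dummies are needed because one new worker can enable a very large proposal. Their mean is infinite. We therefore keep two copies of every scale and use the smaller one.

---
**Algorithm 1** Scale Selection

**Input:** excess vectors $y_1,\dots,y_m$, an integer $n\ge1$
**Output:** scales $w$

1. Set $R=\lceil\log_2(2nm)\rceil$, $\omega_r=2^{r-R-3}$ and $\rho_r=\sqrt{\omega_r}$.
2. Create $n$ *agents* for each establishment $i$, all holding $y_i$. Independently for each agent, choose one slot $(r,\sigma)\in[R]\times\{1,2\}$, each with probability $\omega_r$. With the remaining probability, leave the agent idle.
3. Set $W^1=W^2=(\gamma,\dots,\gamma)$.
4. For $r=1,\dots,R$, first set $w^r=\min(W^1,W^2)$ entrywise. Then, for each side $\sigma\in\{1,2\}$, add to $W^\sigma$:
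   - one proposal at scales $w^r$ from every agent in slot $(r,\sigma)$;
   - in every cell, $G$ light dummies at scales $w^r$ and $G'$ heavy dummies. The counts $G,G'$ are fresh independent draws, equal to $g\ge0$ with probability $(1-\rho_r)\rho_r^g$.
5. Return $w=w^{R+1}=\min(W^1,W^2)$.
---

Note that $\sum_{r\le R}\omega_r<1/4$, $\sum_{r\le R}\rho_r<5/4$, and $\rho_r<1/2$ for $r\le R$.

LEMMA 4.5. *If one input vector changes by a step, the two output laws of Algorithm 1 are $6C_1\alpha n$-close.*

LEMMA 4.6. *Suppose $0\le y_i^*\le y_i$ and $w^*>0$ satisfy $\sum_jy^*_{ij}/w^*_j\le1$ for all $i$. Let $\Gamma=\sum_i|y_i-y_i^*|$. The output of Algorithm 1 satisfies*

$$n\,\mathbb E\sum_i\ell(y_i,w)=O(|w^*|+n\Gamma),\qquad\mathbb E|w|=O(|w^*|+n\Gamma+d\gamma).$$

### 4.3 Releasing the Marginal

Take $C=12C_1$.

---
**Algorithm 2** Adaptive Laplace

**Input:** a table $x$, parameters with $\epsilon\ge C\alpha$
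**Output:** a noisy marginal

1. Obtain $w$ from Algorithm 1 with $n=\lfloor\epsilon/(C\alpha)\rfloor$.
2. In cell $j$, release $\sum_i\big[\min(x_{ij},\gamma/2)+y_{ij}h_j(y_i,w)\big]+Lap(28\alpha w_j/\epsilon)$.
---

## 5. ALGORITHMS FOR STRONG PRIVACY

A strong neighbor may put its new workers in any cell, so we use one scale for all cells. For $\tau\ge\gamma$, define

$$n_i=\max(|x_i|,\gamma),\qquad q_\tau(x)=\sum_i\frac{\tau\,x_i}{\max(|x_i|,\tau)},\qquad L(\tau)=\sum_i(n_i-\tau)_+.$$

Then $q(x)-q_\tau(x)$ is nonnegative and has norm $L(\tau)$. For $k\ge1$ and $\beta>0$, let $\mathcal T_{k,\beta}(x)$ be the law of $\tau=e^t$, where $t$ has density

$$\varphi_x(t)\propto\exp\Big(-2kt-\beta\sum_i(\ln n_i-t)_+\Big),\qquad t\ge\ln\gamma.$$

LEMMA 5.1. *For strong neighbors $x,x'$, the laws $\mathcal T_{k,\beta}(x)$ and $\mathcal T_{k,\beta}(x')$ are $\beta\ln(1+\alpha)$-close, and $|q_\tau(x)-q_\tau(x')|\le2\alpha\tau$. For $\tau\sim\mathcal T_{k,\beta}(x)$ and any $\tau^*\ge\gamma$,*

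$$\mathbb E\tau\le2\tau^*+\beta L(\tau^*)/k,\qquad\mathbb EL(\tau)\le L(\tau^*)+2k\tau^*/\beta.$$

---
**Algorithm 3** Clipped Laplace

Draw $\tau\sim\mathcal T_{d,\epsilon/(2\alpha)}(x)$. Release $q_\tau(x)$ with independent $Lap(4\alpha\tau/\epsilon)$ noise in each cell.

---

THEOREM 5.2. *For $\alpha\le1$ and every $\epsilon>0$, Algorithm 3 is strongly $(\alpha,\epsilon)$-private. Its error is at most*

$$\min_{\tau^*\ge\gamma}\{3L(\tau^*)+12d\alpha\tau^*/\epsilon\}\le12d\alpha N(x)/\epsilon.$$

The bias can be removed by adding it back in proportion to the sampled threshold.

---
**Algorithm 4** Debiased Laplace

Let $\beta=4\epsilon/(5\ln(1+\alpha))$. Compute $u(x)=\mathbb E[q(x)-q_\tau(x)]/\mathbb E\tau$, with expectations under $\mathcal T_{1,\beta}(x)$. Draw $\tau$ from this law. Release $q_\tau(x)+\tau u(x)$ with independent $Lap(130\alpha\tau/\epsilon)$ noise in each cell.

---

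THEOREM 5.3. *For $\alpha\le1$ and $\epsilon\ge5\ln(1+\alpha)$, Algorithm 4 is strongly $(\alpha,\epsilon)$-private and unbiased. Its error is at most $265\,d\alpha N(x)/\epsilon$.*

## 6. LOWER BOUNDS

A row $z$ *resembles* $x_i$ if $x_{ij}\le z_j\le4x_{ij}$ wherever $x_{ij}$ is large, and $z_j\le\gamma/2$ elsewhere. If every row of $x'$ resembles some row of $x$, then $\Phi(x')\le4\Phi(x)$. For $\epsilon\ge C\alpha$, Algorithm 2 therefore has error $O((\alpha\Phi(x)+d)/\epsilon)$ on all such tables, without knowing $x$. The algorithms in the next theorem may depend on $x$ and may be biased.

THEOREM 6.1. *Let $2\alpha\le\epsilon\le1$, and let $x$ be a table with $m$ rows.*

*(a) For every weakly $(\alpha,\epsilon)$-private algorithm, there is an $m$-row table $x'$, with $x'_i$ resembling $x_i$ for each $i$, on which the error is at least*

$$\frac1{480}\max\Big\{\frac{\alpha\Phi(x)}{\epsilon+d\alpha},\ \frac d\epsilon\Big\}.$$

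*(b) Let $\mathcal R_{m'}$ be the minimax error of weakly $(\alpha,\epsilon)$-private algorithms over tables with $m'$ rows, each resembling some row of $x$. Then*

$$\liminf_{m'\to\infty}\mathcal R_{m'}\ge\frac{\max\{\alpha\Phi(x),d\}}{480\,\epsilon}.$$

Our proof of (b) may use a number of establishments exponential in $d$.

THEOREM 6.2. *Let $\alpha\le1$, and let $\mathcal M$ be strongly $(\alpha,\epsilon)$-private.*

*(a) If $\mathcal M$ is unbiased, its error on every table $x$ is at least $d\alpha N(x)/(2(e^\epsilon-1))$.*

*(b) If $\epsilon\le1$, $m\ge2d/\epsilon$, and $N\ge\gamma$ is an integer, then $\mathcal M$ has error at least $d\alpha N/(2160\epsilon)$ on some table with $N(x)\le N$.*

The minimax bounds rest on the following inequality. It says that when all coordinates can move in one step, their reciprocal errors share a single budget.

LEMMA 6.3. *Let $\epsilon\le1$ and let $J\ge2$ be even. Let $\mathcal A$ be a randomized map from $\{0,\dots,J-1\}^k$ to $\mathbb R^k$ whose laws at $t$ and $t'$ are $\epsilon$-close whenever $t'-t\in\{0,1\}^k$. For uniform $t$, put $\eta_j=\mathbb E|\mathcal A_j(t)-t_j|$. Then*

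$$\sum_j1/\eta_j\le120\,(2\epsilon+k/J).$$

## 7. CONCLUSIONS

For $C\alpha\le\epsilon\le1$ and sufficiently many establishments, the minimax error of a worker marginal under weak privacy is $\Theta((\alpha\Phi+d)/\epsilon)$, in the sense of Theorem 6.1(b). In this range, the first term of (1) is necessary when establishments employ equally large numbers of every type. It can be reduced by a factor $d/s$ when each has at most $s$ large entries. The second term can always be reduced from $d^2/\epsilon$ to $d/\epsilon$.

The results are theoretical. We have not optimized the constants or run experiments, and the algorithms assume exact real arithmetic and exact one-dimensional integrals. Three cases of the weak problem remain open: budgets $\epsilon<C\alpha$, unbiased release, and the optimal error for a fixed small number of establishments when $\epsilon\ll d\alpha$.

# APPENDIX

## A. RELATED WORK

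**Establishment data:** The closest work is [13], from which we take the definitions and the question. Its Smooth Gamma algorithm uses smooth sensitivity [21], whose noise distributions were later improved in [6, 14]. Subsequent work on skewed data uses other definitions, including per-record privacy [9, 22], count-dependent budgets [10], and Gaussian establishment privacy [23]. Webb et al. [23] also use a first private release to set public noise levels for a second. These guarantees are Gaussian or concentrated and do not imply Definition 2.1.

**Contribution bounds:** Choosing one clipping threshold is well studied under differential privacy [1, 15, 16, 17]. In particular, Liu et al. [17] compete with the best single threshold for histograms. Algorithm 3 follows this pattern, with an exponential mechanism [18] whose score is of the inverse sensitivity kind [2, 8]. We regard it as an adaptation of known ideas.

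Muthukrishnan and Kalyani [20] optimize unequal Laplace scales for known coordinate sensitivities. PLAN [3] adapts Gaussian noise to coordinate variances under distributional assumptions. Algorithm 2 learns its scales on arbitrary tables, and it exploits the fact that different establishments occupy different cells.

**Techniques:** Charging an agent's loss to a random improvement of a shared solution follows the spirit of Meyerson's facility location algorithm [19]. Bounding one participant's privacy loss over all rounds at once goes back to private set cover [12]. Hiding messages among dummies is related to the privacy blanket [4].

Lemma 6.3 is an $L_1$ relative of the van Trees inequality [11]. The averaging in Theorem 6.1(b) is a reduction to data-independent noise, as used for linear queries in [5]. Theorem 6.2(a) is the usual change-of-measure argument for unbiased estimators.

## B. PROOFS

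### B.1 Spread and Clipping

PROOF OF **LEMMA 3.1**. Write $w=|w|\pi$, with $\pi$ in the open simplex. Then $\Phi(x)=\inf_\pi\max_v\sum_jv_j/\pi_j$, where $v$ ranges over the convex hull of the $\bar x_i$. The objective is convex in $\pi$ and linear in $v$, and the hull is compact. The minimax theorem lets us exchange the two operations, and Cauchy–Schwarz gives $\inf_\pi\sum_jv_j/\pi_j=(\sum_j\sqrt{v_j})^2$.

For the upper bounds, $w=(N,\dots,N)$ is feasible in Definition 3.1, and so is any $w$ with $w_j>s\mu_j$ for all $j$. □

PROOF OF **LEMMA 4.2**. Let $\Delta=x_i'-x_i$ and $S=\{j:x_{ij}<\gamma,\ \Delta_j\ge1\}$. If $S$ is nonempty, then $\Delta(S)\ge|S|>\alpha x_i(S)$, so (2) forces $\Delta(S)\le1$. Thus at most one entry below $\gamma$ changes, and it changes by one.

If $x_{ij}\ge\gamma$, then (2) for $\{j\}$ gives $\Delta_j\le\alpha x_{ij}\le2\alpha y_{ij}$, and $\min(x_{ij},\gamma/2)$ does not change. Both claims follow. □

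PROOF OF **LEMMA 4.3**. (a) We have $\sum_jp_j=\mathbb E\Lambda(\theta_U)\le\mathbb EU=2$. Raising $w$ lowers $\Lambda$, so it cannot raise any $\theta_u$. Hence it cannot raise $\delta_j=y_j\mathbb E[\theta_U/(w_j+\theta_U)]$.

(b) Put $\kappa=1+3\alpha$. Since $w_{j_0}\ge\gamma$, we have $\Lambda\le\Lambda'\le(1+2\alpha)\Lambda+\alpha$. So $\theta'_u\ge\theta_u$ and $\theta'_{\kappa u}\le\theta_u$ for all $u\ge1$. The first inequality gives $h'_j\le h_j$. The second gives

$$h'_j\ge\int_\kappa^\infty\frac{w_j}{w_j+\theta'_u}\,\frac{2\,du}{u^3}=\kappa^{-2}\int_1^\infty\frac{w_j}{w_j+\theta'_{\kappa u}}\,\frac{2\,du}{u^3}\ge\kappa^{-2}h_j.$$

This proves the bounds on $T'_j$. As $\kappa^{-2}\ge1-6\alpha$ and $T'_{j_0}\ge\gamma$,

$$(1-6\alpha)p_j\le p_j'\le(1+2\alpha)p_j+\alpha\mathbf 1[j=j_0].$$

Summing and using (a) gives $\sum_j|p'_j-p_j|\le13\alpha$.

(c) Whenever $\theta_U>0$, we have $\Lambda(\theta_U)=U\ge1$. Therefore $\ell=\mathbb E[\theta_U\Lambda(\theta_U)]\ge\mathbb E\theta_U$. An increasing and a decreasing function of one random variable have nonpositive covariance, so

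$$1-h_j=\mathbb E\frac{\theta_U}{w_j+\theta_U}\le\mathbb E\theta_U\cdot\mathbb E\frac1{w_j+\theta_U}\le\frac\ell{T_j}.$$

Thus $\delta_j\le(y_j-y_j^*)+\ell y_j^*/T_j$. Sum this over the cells with $T_j>A_j$. □

### B.2 Scale Selection

PROOF OF **LEMMA 4.4**. On the positive $j$-th axis, the proposal, a light dummy and a heavy dummy have respective densities

$$f_j(s)=\frac{y_j(T_j-w_j)}{(T_j+s)^3},\qquad g_j(s)=\frac{2w_j^2}{(w_j+s)^3},\qquad g_*(s)=\frac\gamma{(\gamma+s)^2}.$$

Let $\kappa=1+3\alpha$. Lemma 4.3(b) gives $f_j\le\kappa^6f'_j$.

For the other direction, use $y'_j\le\kappa y_j+\mathbf 1[j=j_0]$ together with

$$T'_j-w_j\le\kappa^2(T_j-w_j)+(\kappa^2-1)w_j,\qquad\frac{T_j'-w_j}{(T_j'+s)^3}\le\frac1{(\gamma+s)^2}=\alpha g_*(s).$$

These yield

$$f'_j\le\kappa^3f_j+(\kappa^3-\kappa)\frac{y_jw_j}{(T_j+s)^3}+\alpha\mathbf 1[j=j_0]\,g_*.$$

If $T_j\ge2w_j$, the middle fraction is at most $f_j$. Otherwise it equals $p_jT_jw_j/(T_j+s)^3\le p_jg_j$. In both cases,

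$$f'_j\le(2\kappa^3-\kappa)f_j+(\kappa^3-\kappa)p_jg_j+\alpha\mathbf 1[j=j_0]\,g_*.$$

For $\alpha\le1$, both $\kappa^6$ and $2\kappa^3-\kappa$ are $1+O(\alpha)$. The last two terms have total mass $O(\alpha)$ over all axes, because $\sum_jp_j\le2$.

Integrating the two density inequalities shows that $Q_y$ and $Q_{y'}$ have masses off the origin that differ by $O(\alpha)$. Their atoms at the origin then differ by $O(\alpha)$ too. Let $C_1\alpha\nu$ consist of the dummy terms above, with its remaining mass at the origin. Both inequalities hold for a large enough absolute $C_1$. □

PROOF OF **LEMMA 4.5**. First change the vector of one agent from $y$ to $y'$. The other agents may hold arbitrary vectors, and we condition on their slots. Consider the history of $(W^1,W^2)$ over all rounds. Let $P_0$ be its law when the agent is idle, and $P_y^{r,\sigma}$ its law when the agent holds $y$ and has slot $(r,\sigma)$.

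Given the past, let $D$ be the law of the sum of all dummies in slot $(r,\sigma)$. Since $\Pr[G+1=g]\le\Pr[G=g]/\rho_r$, adding one more dummy of either kind gives a law at most $D/\rho_r$. Hence the convolution $\nu*D$ is at most $D/\rho_r$. By Lemma 4.4,

$$Q_{y'}*D\le(1+C_1\alpha)\,Q_y*D+(C_1\alpha/\rho_r)\,D.$$

This holds for every past, and it survives convolution with the other agents' proposals. Every other transition of the history has the same conditional law in the three processes. Therefore

$$P_{y'}^{r,\sigma}\le(1+C_1\alpha)P_y^{r,\sigma}+(C_1\alpha/\rho_r)P_0.$$

Average over the agent's slot, and call the resulting laws $P_y$ and $P_{y'}$. We have $\sum_{r,\sigma}\omega_r/\rho_r<5/2$. Also $P_0\le2P_y$, since the agent is idle with probability at least $1/2$. Thus

$$P_{y'}\le(1+C_1\alpha)P_y+\tfrac52C_1\alpha P_0\le(1+6C_1\alpha)P_y.$$

The reverse inequality follows in the same way. Now remove the conditioning, and change the $n$ agents of the establishment one at a time. □

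PROOF OF **LEMMA 4.6**. For $1\le r\le R+1$, call an agent *unused* at round $r$ if it has no slot in an earlier round. Let $S_r$ be the sum of $\ell(y,w^r)$ over the unused agents, and put $c_r=\omega_r\mathbb ES_r$, where $\omega_{R+1}=1/4$.

Let $\mathcal F_r$ record everything before round $r$, including which agents were used. Given $\mathcal F_r$, with $r\le R$, the unused agents act independently. Each has slot $(r,\sigma)$ with probability in $[\omega_r,2\omega_r]$.

**Step 1: progress in one round.** Put $A=8w^*$ and define the potential

$$\Psi=\sum_{\sigma,j}\min(W_j^\sigma,2A_j)\in[0,32|w^*|].$$

Condition on $\mathcal F_r$, and fix $j$ and $\sigma$. Let $X_a$ be the amount that the unused agent $a$ adds to $W_j^\sigma$ in round $r$. Let $T_{aj}$ and $\delta_{aj}$ be its clipping quantities at $w^r$. If $T_{aj}\le A_j$, then $\mathbb E\min(V,1)=1/2$ gives

$$\mathbb E\min(X_a,A_j)\ge\omega_r\delta_{aj}/4.$$

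Add the $X_a$ in a fixed order. If the running value of $W_j^\sigma$ is at most $A_j$ just before agent $a$, then $a$ raises $\Psi$ by at least $\min(X_a,A_j)$. That event is independent of $X_a$, and it holds whenever $W_j^\sigma\le A_j$ at the end of the round. If $w_j^{r+1}\le A_j$, then at least one side ends the round at or below $A_j$. Summing over agents, sides and cells gives

$$\mathbb E[\Delta\Psi\mid\mathcal F_r]\ge\frac{\omega_r}4\,\mathbb E\Big[\sum_{a\text{ unused}}\sum_j\delta_{aj}\mathbf 1[T_{aj}\le A_j,\ w_j^{r+1}\le A_j]\ \Big|\ \mathcal F_r\Big].\tag{3}$$

Fix an agent, put $\Gamma_a=|y-y^*|$, and mark quantities evaluated at $w^{r+1}$ with a plus. Lemma 4.3(a) gives $\delta_j\ge\delta_j^+$. Also, $w_j^{r+1}>A_j$ implies $T_j^+>A_j$. Two applications of Lemma 4.3(c) now show that the inner sum in (3) is at least

$$\sum_{j:\,w_j^{r+1}\le A_j}\delta_j^+-\sum_{j:\,T_j>A_j}\delta_j\ \ge\ \frac78\ell^+-\frac18\ell-2\Gamma_a.$$

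Every agent unused at round $r+1$ is unused at round $r$, and $\omega_{r+1}=2\omega_r$. So in round $r$,

$$4\,\mathbb E\Delta\Psi\ge\frac7{16}c_{r+1}-\frac18c_r-2\omega_rn\Gamma.$$

**Step 2: summing over rounds.** Adding these inequalities for $r=1,\dots,R$ gives

$$\frac5{16}\sum_{r=1}^{R+1}c_r\le128|w^*|+\frac{n\Gamma}2+\frac7{16}c_1.$$

The hypothesis implies $|y_i^*|\le|w^*|$, so $S_1\le nm|w^*|+n\Gamma$. By the choice of $R$, we get $c_1\le|w^*|+n\Gamma$. Hence

$$\sum_{r=1}^{R+1}c_r=O(|w^*|+n\Gamma).\tag{4}$$

**Step 3: the final loss.** An agent used in round $r$ has final loss at most its loss at $w^r$, by Lemma 4.3(a). The agents used in that round therefore contribute at most $4\omega_r\mathbb ES_r=4c_r$ in expectation. Idle agents contribute $\mathbb ES_{R+1}=4c_{R+1}$. The total over all agents is $n\sum_i\ell(y_i,w)$, so (4) proves the first claim.

**Step 4: the size of the scales.** Let $H_j^\sigma$ be the sum of the heavy dummies in cell $j$ on side $\sigma$, over all rounds. The variables $H_j^1$ and $H_j^2$ are independent. Each has $O(1)$ terms in expectation, and $\mathbb E\xi^{2/3}=O(\gamma^{2/3})$. Subadditivity gives $\mathbb E(H_j^\sigma)^{2/3}=O(\gamma^{2/3})$. Markov's inequality on each side then yields

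$$\Pr[\min(H_j^1,H_j^2)>s]=O\big((\gamma/s)^{4/3}\big),\qquad\text{so}\qquad\mathbb E\min(H^1_j,H^2_j)=O(\gamma).$$

Let $K_r$ be the total mass of the proposals and light dummies added to both sides before round $r$. Then

$$\mathbb E|w^r|\le B_r:=d\gamma+\mathbb EK_r+\sum_j\mathbb E\min(H_j^1,H_j^2),$$

and $B_1=O(d\gamma)$. In round $r$, proposals add at most $2c_r$ in expectation. Light dummies add at most $4\rho_r\mathbb E|w^r|$, since $\mathbb EG\le2\rho_r$. Thus $B_{r+1}\le(1+4\rho_r)B_r+2c_r$, and so $B_{R+1}\le e^5(B_1+2\sum_rc_r)$. The second claim follows from (4). □

PROOF OF **THEOREM 4.1**. By Lemmas 4.2 and 4.5, releasing $w$ costs at most $6C_1\alpha n\le\epsilon/2$.

Fix $w$, and let $F_j$ be the sum in line 2 of Algorithm 2. Note that $y_jh_j/w_j=p_j$ and $w_j\ge\gamma$. For weak neighbors, Lemmas 4.2 and 4.3(b) give

$$\sum_j|F_j(x)-F_j(x')|/w_j\le\alpha+13\alpha.$$

The Laplace step therefore costs $\epsilon/2$, which proves privacy.

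The error is at most $\mathbb E\sum_i\ell(y_i,w)+28\alpha\,\mathbb E|w|/\epsilon$. Given $x^*\le x$, let $y^*$ be its excess, and let $w^*$ be feasible for $x^*$ in Definition 3.1. Then $y^*\le y$, $y^*\le\bar x^*$ and $\Gamma\le|x-x^*|$. Since $n=\Theta(\epsilon/\alpha)$, Lemma 4.6 bounds the error by $O(|x-x^*|+(\alpha|w^*|+d)/\epsilon)$. Take the infimum over $w^*$. □

### B.3 Strong Privacy

PROOF OF **LEMMA 5.1**. Let $x\le x'$ be strong neighbors differing in row $i$. Then $n_i\le n'_i\le(1+\alpha)n_i$. The ratio of the unnormalized densities lies in $[(1+\alpha)^{-\beta},1]$, and so does the ratio of their integrals. This proves closeness.

Put $M=\max(|x_i|,\tau)$ and $M'=\max(|x_i'|,\tau)$. Then $0\le M'-M\le|x'_i-x_i|\le\alpha M$, so

$$|q_\tau(x')-q_\tau(x)|\le\frac{\tau|x'_i-x_i|}{M'}+\tau|x_i|\Big(\frac1M-\frac1{M'}\Big)\le2\alpha\tau.$$

Let $c(\tau)=\#\{i:n_i>\tau\}$ and $\varphi_0=\varphi_x(\ln\gamma)$. Almost everywhere, $d\varphi_x/dt=(\beta c-2k)\varphi_x$. Integrating the derivatives of $\varphi_x$ and $e^t\varphi_x$ gives

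$$\beta\,\mathbb Ec(\tau)+\varphi_0=2k,\qquad(2k-1)\,\mathbb E\tau=\beta\,\mathbb E[\tau c(\tau)]+\gamma\varphi_0.$$

Both $\tau c(\tau)$ and $L(\tau)$ are at most $\sum_{i:\,n_i>\tau}n_i\le L(\tau^*)+\tau^*c(\tau)$. Substituting, and using $\gamma\le\tau^*$, we obtain

$$(2k-1)\mathbb E\tau\le\beta L(\tau^*)+2k\tau^*,\qquad\mathbb EL(\tau)\le L(\tau^*)+2k\tau^*/\beta.$$

Finally, $2k-1\ge k$. □

PROOF OF **THEOREM 5.2**. By Lemma 5.1, each of the two stages costs at most $\epsilon/2$. The error is at most $\mathbb EL(\tau)+4d\alpha\,\mathbb E\tau/\epsilon$. Substitute the bounds of Lemma 5.1 with $k=d$ and $\beta=\epsilon/(2\alpha)$. For the last inequality, take $\tau^*=N(x)$, where $L$ vanishes. □

PROOF OF **THEOREM 5.3**. The definition of $u$ makes the output unbiased. Write $N=N(x)$, and note that $\beta\ge4$. Lemma 5.1 with $\tau^*=N$ gives $\mathbb E\tau\le2N$ and $\mathbb EL(\tau)\le2N/\beta$.

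The slope of $\ln\varphi_x$ is at least $2$ below $\ln N$ and equals $-2$ above it. Hence $\Pr[\tau\ge N]\ge1/2$ and $\mathbb E\tau\ge N/2$. It follows that $|u(x)|\le4/\beta\le5\alpha/\epsilon$.

We claim that $|u(x)-u(x')|\le24\alpha$ for strong neighbors $x\le x'$. For $\epsilon\ge1$, this follows from the last bound. For $\epsilon<1$, write

$$u(x)=\int r_\tau(x)\,\psi_x(t)\,dt,\qquad r_\tau=q-q_\tau\ge0,\qquad\psi_x=\varphi_x/\mathbb E_x\tau.$$

The densities $\varphi_x$ and $\varphi_{x'}$ are within a factor $e^{4\epsilon/5}$ of each other, and so are the means of $\tau$. Thus $|\psi_{x'}-\psi_x|\le(e^{8\epsilon/5}-1)\psi_x\le4\epsilon\psi_x$. Moreover, $|r_\tau(x')-r_\tau(x)|\le\alpha N+2\alpha\tau$ and $\mathbb E_{x'}\tau\ge N/2$. Therefore

$$|u(x')-u(x)|\le4\epsilon|u(x)|+\frac{\alpha N+2\alpha\,\mathbb E_{x'}\tau}{\mathbb E_{x'}\tau}\le24\alpha.$$

For fixed $\tau$, the vector $q_\tau+\tau u$ thus has sensitivity at most $26\alpha\tau$. The noise costs $\epsilon/5$, and the threshold costs $4\epsilon/5$. The error is at most $2\mathbb EL(\tau)+130d\alpha\,\mathbb E\tau/\epsilon\le265\,d\alpha N/\epsilon$. □

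### B.4 Lower Bounds

PROOF OF **LEMMA 6.3**. The finitely many output laws are mutually absolutely continuous. Choose positive densities $P_t(o)$, with respect to one of them, that satisfy the ratio bounds everywhere. Passing through the entrywise maximum of $t$ and $t'$ gives

$$|\ln P_t(o)-\ln P_{t'}(o)|\le2\epsilon\|t-t'\|_\infty.$$

Since $J$ is even, the grid splits into pairs $(t,t+e_j)$. On each pair, $\min(P_t,P_{t+e_j})\ge(P_t+P_{t+e_j})/(1+e)$, and the two errors of any output in coordinate $j$ add up to at least one. Hence $\eta_j\ge1/(1+e)>1/4$.

For $z\in[-\frac12,J-\frac12]^k$, define the McShane extension

$$F_o(z)=\min_t\{\ln P_t(o)+2\epsilon\|z-t\|_\infty\},\qquad g(z,o)=J^{-k}e^{F_o(z)}.$$

The function $F_o$ agrees with $\ln P_t(o)$ on the grid and is $2\epsilon$-Lipschitz for $\|\cdot\|_\infty$. So $\sum_j|\partial_jg|\le2\epsilon g$ almost everywhere.

Let $Z$ be $t$ plus an independent uniform point of $[-\frac12,\frac12]^k$. The joint density of $(Z,\mathcal A(t))$ is within a factor $e^\epsilon$ of $g$. In particular, $\int g\le e^\epsilon$.

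Fix $j$ with $\eta_j<\infty$. We have $2\eta_j+\frac12\le4\eta_j$, so Markov's inequality gives $\Pr[|Z_j-\mathcal A_j(t)|\le4\eta_j]\ge1/2$. For fixed $o$, this event meets each line in direction $j$ in an interval of length at most $8\eta_j$. On such a line, $\max g\le J^{-1}\int g\,dz_j+\int|\partial_jg|\,dz_j$. Therefore

$$\frac{e^{-\epsilon}}2\le8\eta_j\int\Big(\frac gJ+|\partial_jg|\Big).$$

Divide by $\eta_j$ and sum over $j$. This gives $\sum_j1/\eta_j\le16e^{2\epsilon}(k/J+2\epsilon)$, and $16e^2<120$. □

PROOF OF **THEOREM 6.1**. Here $\gamma\ge2$. We may assume that the errors considered are finite.

**The term $d/\epsilon$.** Each entry of a row resembling $x_1$ can range over at least $\lfloor\gamma/2\rfloor+1$ consecutive integers. Choose an even $J$ with $\max(2,\gamma/4)\le J\le\lfloor\gamma/2\rfloor+1$. Make the entries of the first row independent and uniform on $J$ such integers, and fix the other rows.

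Apply Lemma 6.3 with $k=1$ to each cell, treating the other entries as internal randomness. The average error in that cell is at least $1/(120(2\epsilon+4\alpha))\ge1/(480\epsilon)$. This gives the term $d/(480\epsilon)$ in both parts.

**Part (a).** For each large entry, put $b_{ij}=\lfloor2\alpha x_{ij}\rfloor\ge\alpha x_{ij}$. Let $J$ be the even integer in $(\gamma-1,\gamma+1]$, so that $J\ge\gamma/2$. Replace each large entry by $2x_{ij}+t_{ij}b_{ij}$, with the $t_{ij}$ independent and uniform on $\{0,\dots,J-1\}$. Every resulting row resembles the original one. Increasing any subset of the $t_{ij}$ in one row by one gives a weak neighbor.

Let $E_j$ be the average error in cell $j$. Fix a row $i$ with a large entry, and treat the other rows as internal randomness. From output $j$, subtract their entries and $2x_{ij}$, and divide by $b_{ij}$. This estimates $t_{ij}$ with average error $E_j/b_{ij}$. By Lemma 6.3,

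$$\sum_{j:\,x_{ij}\text{ large}}\frac{\alpha x_{ij}}{E_j}\le240(\epsilon+d\alpha).$$

The same numbers $E_j$ satisfy this for every row $i$. So any $w$ with $w_j>240(\epsilon+d\alpha)E_j/\alpha$ for all $j$ is feasible in Definition 3.1. Hence $\sum_jE_j\ge\alpha\Phi(x)/(240(\epsilon+d\alpha))$.

**Part (b).** A *move* is a pair $(i,S)$, where $S$ is a possibly empty set of cells in which $x_i$ is large. Its vector is $v=\sum_{j\in S}b_{ij}e_j$. Let $\mathcal V$ be the finite set of moves, and let $M=\lfloor m'/|\mathcal V|\rfloor$.

Give each move $(i,S)$ a block of $M$ rows, each equal to $x_i$ with its large entries doubled. Fill any remaining rows with copies of $x_1$. Independently for each block, draw a count uniformly from $\{0,\dots,M\}$, and add $v$ to that many initial rows of the block. Every row of the resulting table $X$ resembles a row of $x$.

Given an algorithm $\mathcal M$ for $m'$ rows, put $Z_{m'}=\mathcal M(X)-q(X)$. Raising one count by one gives a weak neighbor and adds $v$ to $q(X)$. So for each move and each continuous $f:\mathbb R^d\to[0,1]$,

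$$\mathbb Ef(Z_{m'})\le e^\epsilon\,\mathbb Ef(Z_{m'}+v)+\frac1{M+1}.$$

The same holds with the two expectations exchanged.

Take a sequence of sizes $m'\to\infty$ and algorithms whose worst-case errors tend to $\liminf\mathcal R_{m'}$. The first moments of the $Z_{m'}$ are bounded, so a subsequence converges in law to some $Z$ with $\mathbb E|Z|\le\liminf\mathcal R_{m'}$. In the limit, the laws of $Z$ and $Z+v$ are $\epsilon$-close for every move.

For each row $i$, consider the map $t\mapsto(t_j+Z_j/b_{ij})_j$ on its large cells. It satisfies the hypothesis of Lemma 6.3 for every even $J$. Letting $J\to\infty$ gives

$$\sum_{j:\,x_{ij}\text{ large}}\frac{\alpha x_{ij}}{\mathbb E|Z_j|}\le240\epsilon.$$

As in part (a), we conclude that $\mathbb E|Z|\ge\alpha\Phi(x)/(240\epsilon)$. □

PROOF OF **THEOREM 6.2**. (a) Add $b=\max(1,\lfloor\alpha\max_i|x_i|\rfloor)\ge\alpha N(x)/2$ workers of type $j$ to a largest establishment. This gives a strong neighbor $x'$. Let $P$ and $P'$ be the output laws on $x$ and $x'$. By unbiasedness,

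$$b=\int(o_j-q_j(x))\Big(\frac{dP'}{dP}-1\Big)dP\le(e^\epsilon-1)\,\mathbb E|\mathcal M_j(x)-q_j(x)|.$$

Sum over $j$.

(b) Let $J$ be the even integer in $[1/\epsilon,1/\epsilon+2)$, and let $b=\max(1,\lfloor\alpha\lfloor N/2\rfloor\rfloor)\ge\alpha N/6$. Start every establishment with $\lfloor N/2\rfloor$ workers. Reserve a separate set of $J-1\le2/\epsilon$ establishments for each type $j$. Add $b$ workers of type $j$ to the first $t_j$ of them, with the $t_j$ independent and uniform on $\{0,\dots,J-1\}$.

All sizes remain at most $N$, and raising one $t_j$ by one gives a strong neighbor. Lemma 6.3 with $k=1$ shows that each cell has average error at least $b/(360\epsilon)$. Summing over the $d$ cells completes the proof. □
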